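\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\dn}{\partial_{\boldsymbol n}}

\title{Upper and lower bounds for the strong estimate of controlled chemotaxis-consumption models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Neumann problem for
$$\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_tv-\Delta v=-u^sv+fv1_{\Omega_c}$$
in $(0,T)\times\Omega$, with $\Omega\subset\R^3$ bounded, $s\ge1$ and a control $f\in L^q$, $q>5/2$. Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho bounded its strong solutions by an unspecified function of $\|u^s\|_{L^q}$ and $\|f\|_{L^q}$. We show how fast this function must grow when $\Omega_c=\Omega$. Let both norms be at most $B$, and fix nonzero initial data up to a factor $\varepsilon\in(0,1]$ in the density. As $B\to\infty$, the largest values of $v$ and $u$ are then $e^{(1+o(1))\Lambda}$ and $e^{(\alpha+o(1))\Lambda}$, where
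$$\Lambda=\kappa\,T^{\frac{2q-5}{2q-3}}B^{\frac{2q}{2q-3}},\qquad \alpha=\frac5{s(2q-5)},$$
and $\kappa$ is a Gagliardo--Nirenberg constant of the half-space. For completely fixed nonzero data, the logarithms of these values are still of order $\Lambda$ if $9s\le4q$, which covers $s=1$ with every $q>5/2$. If $9s>4q$, we obtain a smaller lower bound that is still superexponential. The construction for fixed data grows the signal at two points in turn, and keeps the cells away from the growing peak.
\end{abstract}

\noindent\textbf{Key words.} chemotaxis, consumption, bilinear control, a priori estimate, lower bound.

\noindent\textbf{MSC codes.} 35B45, 35K51, 35Q92, 49J20, 92C17.

\section{Introduction}

Cells that move towards a nutrient while consuming it destroy the gradient that guides them. Since the work of Keller and Segel \cite{KS}, this feedback has been modelled by cross-diffusion systems, in which it opposes aggregation. This paper measures how much aggregation an external supply of nutrient can produce in spite of it.

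Write $Q=(0,T)\times\Omega$, where $\Omega\subset\R^3$ has boundary $\Gamma$. The cell density $u$ and the signal $v$ solve
\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_tv-\Delta v=-u^sv+fv1_{\Omega_c},\\[2pt]
\dn u|_\Gamma=\dn v|_\Gamma=0,\quad u(0)=u^0,\quad v(0)=v^0,
\end{array}\right.
\end{equation}
where the control $f$ acts in $\Omega_c\subset\Omega$.

We begin with what is known for $f=0$ and $s=1$. Tao and Winkler \cite{TW} constructed eventually smooth weak solutions in convex domains, and blow-up criteria were given in \cite{JWZ}. A recent preprint of Shi, Wang and Yang \cite{SWY} proves global classical solvability for arbitrary smooth data. These works use the bound $v\le\|v^0\|_{L^\infty}$, which a control destroys.

For the controlled model, weak solutions are studied in \cite{GVweak}. In \cite{GV}, following the strategy used for chemorepulsion in \cite{GMR}, Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho prove that a weak solution with $u^s,f\in L^q(Q)$, $q>5/2$, is strong and satisfies
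\begin{equation}\label{K}
\|(u,v)\|_{X_q\times X_q}\le\mathcal K\big(\|u^s\|_{L^q(Q)},\|f\|_{L^q(Q)}\big),
\end{equation}
where $X_q=\{w\in L^q(0,T;W^{2,q}(\Omega)):\partial_tw\in L^q(Q)\}$. Their proof of the existence of optimal controls rests on \eqref{K}. The function $\mathcal K$ comes from a bootstrap and is only stated to be continuous and increasing. They also observe that their method stops at $q=5/2$.

We know of no explicit form of $\mathcal K$, and of no lower bound for it, in the literature. The nearest results on large densities that we know concern signal production: transient growth under logistic damping \cite{La}, and blow-up forced by a singular external source \cite{Bl}. The aim of this paper is to find how far \eqref{K} can be improved.

\subsection{Main contributions of the paper}

Our standing assumptions are
\begin{equation}\label{H}
\begin{array}{c}
\Omega\subset\R^3\text{ is a bounded domain of class }C^{2,1},\quad s\ge1,\quad q>5/2,\\[2pt]
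u^0,v^0\ge0\text{ are initial values of functions in }\widetilde X_q=\{w\in X_q:\dn w|_\Gamma=0\}.
\end{array}
\end{equation}
For $q<3$, these initial values form the space $W^{2-2/q,q}(\Omega)$. For $q\ge3$ they also satisfy the usual compatibility condition.

\begin{definition}[Strong solution]
Given $f\in L^q(Q)$, a strong solution of \eqref{P} is a pair of nonnegative functions in $\widetilde X_q$ that takes the initial values and satisfies both equations almost everywhere.
\end{definition}

With $q'=q/(q-1)$, we set
$$\gamma=\frac{2q}{2q-3},\qquad\alpha=\frac5{s(2q-5)},\qquad\Lambda(B)=\kappa\,T^{\frac{2q-5}{2q-3}}B^\gamma,$$
$$\kappa=\sup\Big\{\|\varphi\|^2_{L^{2q'}(\R^3_+)}-\|\nabla\varphi\|^2_{L^2(\R^3_+)}:\ \varphi\in H^1(\R^3_+),\ \|\varphi\|_{L^2(\R^3_+)}=1\Big\}.$$
Let $\mathcal S(L,B)$ be the set of strong solutions that start from $(\varepsilon u^0,v^0)$ for some $\varepsilon\in(0,1]$ and satisfy
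$$\|u^s\|_{L^q(Q)}\le L,\qquad\|f\|_{L^q(Q)}\le B.$$
An estimate that uses the data only through upper bounds for their norms holds uniformly on this set. The first contribution is an explicit estimate of this kind.

\begin{theorem}[Upper estimate]\label{T1}
Assume \eqref{H} and let $\Omega_c\subset\Omega$ be any subdomain. For each $\delta>0$ there is $C$ such that, for all $L,B\ge0$ and $(u,v)\in\mathcal S(L,B)$,
\begin{gather*}
\|v\|_{L^\infty(Q)}\le Ce^{(1+\delta)\Lambda(B)},\qquad
\|u\|_{L^\infty(Q)}\le C(1+L)^Ce^{(\alpha+\delta)\Lambda(B)},\\
\|(u,v)\|_{X_q\times X_q}\le C(1+L)^Ce^{(1+\max\{\alpha,1\}+\delta)\Lambda(B)}.
\end{gather*}
\end{theorem}

The second contribution shows that the two $L^\infty$ rates are exact, constants included, when the control acts everywhere.

\begin{theorem}[Exact growth]\label{T2}
Assume \eqref{H}, $\Omega_c=\Omega$, $u^0\not\equiv0$ and $v^0\not\equiv0$. As $B\to\infty$, uniformly in $1\le L\le B$,
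\begin{gather*}
\sup_{\mathcal S(L,B)}\log\|v\|_{L^\infty(Q)}=(1+o(1))\Lambda(B),\qquad
\sup_{\mathcal S(L,B)}\log\|u\|_{L^\infty(Q)}=(\alpha+o(1))\Lambda(B),\\
1+\alpha-o(1)\le\frac1{\Lambda(B)}\sup_{\mathcal S(L,B)}\log\|(u,v)\|_{X_q\times X_q}\le1+\max\{\alpha,1\}+o(1).
\end{gather*}
In particular, the last quotient tends to $1+\alpha$ if $s(2q-5)\le5$.
\end{theorem}

\begin{remark}
As $q\downarrow5/2$, the constant $\kappa$ stays away from zero and $\alpha\to\infty$. So the degeneration at $5/2$ noticed in \cite{GV} is a property of the system, and no other proof of a uniform estimate can avoid it.
\end{remark}

The solutions used for Theorem \ref{T2} have exponentially small mass. In \eqref{K}, however, the data are fixed, and a fixed population is a real obstacle, because a high peak of signal attracts the cells and they consume it. Formally, holding a unit mass in a volume $\mathcal V$, on top of a signal that grows at rate $\lambda$, requires $f\approx\lambda+\mathcal V^{-s}$ there. The best choice of $\mathcal V$ gives only $\lambda\approx B^{sq/(sq-1)}$, which is much smaller than $B^\gamma$. The third and main contribution is a construction that avoids this loss.

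\begin{theorem}[Fixed initial data]\label{T3}
Assume \eqref{H}, $\Omega_c=\Omega$, $u^0\not\equiv0$ and $v^0\not\equiv0$. Let
$$\gamma_1=\frac{q(3s+2)}{3(sq-1)},\qquad\gamma_*=\min\{\gamma,\gamma_1\}>\frac{sq}{sq-1},$$
so that $\gamma_*=\gamma$ exactly when $9s\le4q$. There is $c>0$ such that, for every large $B$, problem \eqref{P} with data $(u^0,v^0)$ has a strong solution with $\|u^s\|_{L^q(Q)}\le B$, $\|f\|_{L^q(Q)}\le B$ and
$$\log\|v\|_{L^\infty(Q)}\ge cB^{\gamma_*},\qquad\log\|u\|_{L^\infty(Q)}\ge\alpha\,cB^{\gamma_*},\qquad\log\|u\|_{X_q}\ge(1+\alpha)\,cB^{\gamma_*}.$$
If $9s<4q$, then $cB^{\gamma_*}$ can be replaced by $c_\Omega\Lambda(B)$, where $c_\Omega>0$ depends only on $\Omega$.
\end{theorem}

Theorems \ref{T1} and \ref{T3} immediately give the following.

\begin{corollary}
Under the hypotheses of Theorem \ref{T3}, let $9s\le4q$. The smallest function $\mathcal K$ that is nondecreasing in each entry and satisfies \eqref{K} obeys
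$$\log\mathcal K(B,B)\asymp B^{\frac{2q}{2q-3}}\qquad(B\to\infty).$$
The infimum of $\|u^s\|_{L^q(Q)}+\|f\|_{L^q(Q)}$ over the strong solutions whose density reaches the value $M$ is of order $(\log M)^{1-\frac3{2q}}$ as $M\to\infty$.
\end{corollary}

\begin{remark}
For fixed data we do not determine the exact constant, nor the exact exponent when $9s>4q$. We prove no lower bound for $\Omega_c\ne\Omega$.
\end{remark}

Several tools are classical. The constant $\kappa$ comes from Keller's problem of optimizing a principal eigenvalue under an $L^q$ constraint \cite{Ke,LT}, and the half-space appears for the same reason as in the boundary spikes of Ni and Takagi \cite{NT}. The upper estimate uses Moser's iteration \cite{Mo}. Reading the control off the signal equation is how admissible triples are obtained in \cite{GMR} when $\Omega_c=\Omega$. Identity \eqref{nelson} below is Nelson's splitting of a drift into current and osmotic velocities \cite{Ne}.

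Section \ref{S2} collects preliminary results. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}. The Appendix contains a concentrating solution of a linear equation, which both lower bounds use.

\section{Notation and preliminary results}\label{S2}

We write $\|\cdot\|_m$ for the norm of $L^m(Q)$, $\B(a,r)$ for balls, and $e^{t\Delta}$ for the Neumann heat semigroup. We put
$$p=sq,\qquad\beta=\frac q{2q-5},\qquad\text{so that}\quad\alpha=\frac{5\beta}p.$$
Constants $c,C>0$ may depend on $\Omega,T,s,q,u^0,v^0$, while $C_\Omega$ depends only on $\Omega$. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. We use the operators
$$\G v=\frac{\partial_tv-\Delta v}v,\qquad\LL_vn=\partial_tn-\Delta n+\nabla\cdot(n\nabla v).$$
For $n>0$,
\begin{equation}\label{nelson}
\LL_vn=\partial_tn+\nabla\cdot\big(n\nabla(v-\log n)\big).
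\end{equation}

We take the following facts from the linear theory \cite{LSU}. The operator $\partial_t-\Delta$ is an isomorphism from $\{w\in\widetilde X_q:w(0)=0\}$ onto $L^q(Q)$. The embedding $X_q\subset C(\overline Q)$ is compact. Moreover,
\begin{align}
\|\nabla w\|_n&\le C\|w\|_{X_q}&&\text{if }\tfrac1n>\max\{0,\tfrac1q-\tfrac15\},\label{emb}\\
\|\nabla w\|_n^2&\le C\|w\|_{X_q}\|w\|_m&&\text{if }\tfrac2n=\tfrac1q+\tfrac1m,\quad q\le m\le\infty.\label{GN}
\end{align}
Inequality \eqref{GN} is the Gagliardo--Nirenberg inequality in space followed by H\"older's inequality in time.

\begin{lemma}\label{Lint}
Every $w\in X_q$ satisfies $\|w\|_\infty^{1+\alpha}\le C\|w\|_{X_q}^\alpha\|w\|_p$.
\end{lemma}

\begin{proof}
Extend $w$ to $\R^4$ by reflections and a cutoff, with control of both norms. Rescale the embedding $X_q\subset L^\infty$ to parabolic cylinders of radius $r\le1$, and use $p\ge q$ in the zero-order term. This gives
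$$\|w\|_\infty\le C\big(r^{1/\beta}\|w\|_{X_q}+r^{-\alpha/\beta}\|w\|_p\big).$$
Since $\|w\|_p\le C\|w\|_{X_q}$, we can optimize in $r$.
\end{proof}

\begin{lemma}\label{Leig}
The number $\kappa$ is positive and is bounded above by an absolute constant. Let $\delta\in(0,1)$.
\begin{enumerate}
\item For all $g\in L^q(\Omega)$ and $\varphi\in H^1(\Omega)$,
$$\int_\Omega\big(g\varphi^2-|\nabla\varphi|^2\big)\le\big((1+\delta)\kappa\|g\|_{L^q(\Omega)}^\gamma+C_\delta\big)\int_\Omega\varphi^2.$$
\item For every large $b$ there are $g$ and $\varphi\in H^1(\Omega)$ with $0\le g,\varphi\le C_\delta b^\gamma$, $\|g\|_{L^q(\Omega)}=b$, $\|\varphi\|_{L^2(\Omega)}=1$ and $\int_\Omega(g\varphi^2-|\nabla\varphi|^2)\ge(1-\delta)\kappa b^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The dilation $\varphi\mapsto\lambda^{3/2}\varphi(\lambda\,\cdot)$ multiplies the two terms defining $\kappa$ by $\lambda^{3/q}$ and $\lambda^2$. Hence $\kappa>0$. If $\|\varphi\|_{L^2}=1$, then $\|\varphi\|^2_{L^{2q'}}\le\|\varphi\|_{L^6}^{3/q}\le1+\|\varphi\|_{L^6}^{6/5}$, so Sobolev's inequality gives the absolute bound. H\"older's inequality and the same dilation prove item 1 on $\R^3_+$, with $\delta=0$ and $C_\delta=0$.

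Choose smooth $\psi_i$ with $\sum\psi_i^2=1$ on $\overline\Omega$, each supported in a chart onto a relatively open subset of $\overline{\R^3_+}$ whose differential is close to an isometry. Then item 1 holds for each $\psi_i\varphi$ with $C_\delta=0$. Sum over $i$, using $\sum|\nabla(\psi_i\varphi)|^2=|\nabla\varphi|^2+\varphi^2\sum|\nabla\psi_i|^2$.

For item 2, take a nonnegative Lipschitz near-maximizer for $\kappa$ with bounded support. Dilate it with $\lambda=b^{\gamma/2}$, transplant it to a boundary point by a chart that is an isometry to first order there, and normalize it in $L^2$. Take $g$ proportional to $\varphi^{2/(q-1)}$, so that H\"older's inequality is an equality.
\end{proof}

The next lemma allows us to prescribe the signal.

\begin{lemma}\label{Lpre}
Let $\Omega_c=\Omega$, and let $v\in\widetilde X_q$ be positive for $t>0$, with $v(0)=v^0$ and $\G v\in L^q(Q)$. For each $\varepsilon>0$ there is a unique $u\in\widetilde X_q$ with $\LL_vu=0$ and $u(0)=\varepsilon u^0$. It is nonnegative and has constant mass, and $(u,v)$ is a strong solution for the control
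\begin{equation}\label{f}
f=\G v+u^s.
\end{equation}
For every $n\in\widetilde X_q$ and $t'<t$,
\begin{equation}\label{kato}
\int_\Omega(u-n)_+(t)\le\int_\Omega(u-n)_+(t')+\int_{t'}^t\!\!\int_\Omega(\LL_vn)_-.
\end{equation}
\end{lemma}

\begin{proof}
Testing the equation for $u-n$ with a regularized Heaviside function of $u-n$ gives \eqref{kato}. Uniqueness and nonnegativity follow. By \eqref{GN} with $m=\infty$, the map $u\mapsto\nabla u\cdot\nabla v+u\Delta v$ is compact from $X_q$ to $L^q(Q)$, so the Fredholm alternative gives existence. The remaining assertions follow from the equations.
\end{proof}

\begin{lemma}\label{Lflat}
Let $\psi\ge0$ be the initial value of a function in $\widetilde X_q$, with mean $\overline\psi>0$. The function
$$v=(1-\chi(t/\delta))\,e^{t\Delta}\psi+\chi(t/\delta)\,\overline\psi,\qquad0\le t\le2\delta,$$
joins $\psi$ to $\overline\psi$ and satisfies $|\G v|\le C_\delta$, with $C_\delta$ independent of $\psi$. If $\dn\psi=0$ and $\Delta\psi$ is bounded, then $|\Delta v|\le\|\Delta\psi\|_{L^\infty(\Omega)}$.
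\end{lemma}

\begin{proof}
We have $\partial_tv-\Delta v=\delta^{-1}\chi'(t/\delta)(\overline\psi-e^{t\Delta}\psi)$, and for $t\ge\delta$ the Neumann heat kernel lies between two positive constants. The last claim follows from $\Delta e^{t\Delta}\psi=e^{t\Delta}\Delta\psi$.
\end{proof}

\section{Upper estimate}\label{S3}

If $u\ge0$ solves $\LL_vu=0$, with $u,v\in\widetilde X_q$, then for $n\ge2$
\begin{equation}\label{Lp}
\frac d{dt}\int_\Omega u^n+\frac{4(n-1)}n\int_\Omega|\nabla u^{n/2}|^2=-(n-1)\int_\Omega u^n\Delta v.
\end{equation}
We need Moser's estimate with its exact dependence on the potential.

\begin{lemma}\label{Lmos}
Let $0\le w\in X_q$ and $g\in L^q(Q)$. Suppose that, for all $n\ge2$,
$$\frac d{dt}\int_\Omega w^n+\int_\Omega|\nabla w^{n/2}|^2\le n\int_\Omega|g|w^n.$$
Then, for $m\in\{1,2,p\}$,
$$\|w\|_\infty\le C(1+\|g\|_q)^{5\beta/m}\big(\|w(0)\|_{L^\infty(\Omega)}+\|w\|_m\big).$$
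\end{lemma}

\begin{proof}
Put $\Theta=1+\|g\|_q$ and $z=w^{n/2}$. The embedding $L^\infty(L^2)\cap L^2(H^1)\subset L^{10/3}(Q)$ gives
$$\|z\|_{10/3}^2\le C\|z(0)\|_{L^2(\Omega)}^2+Cn\Theta\|z\|_{2q'}^2.$$
Since $\|z\|_{2q'}\le\|z\|_2^{1-5/(2q)}\|z\|_{10/3}^{5/(2q)}$, Young's inequality yields
$$\|z\|_{10/3}^2\le C\|z(0)\|_{L^2(\Omega)}^2+C(n\Theta)^{2\beta}\|z\|_2^2.$$
Thus $y_n=\max\{\|w\|_n,\|w(0)\|_{L^\infty(\Omega)}\}$ satisfies $y_{5n/3}\le(C(n\Theta)^{2\beta})^{1/n}y_n$. For $m\ge2$, iterate along $n_i=m(5/3)^i$ and use $\sum1/n_i=5/(2m)$. The case $m=1$ follows from the case $m=2$ and $\|w\|_2^2\le\|w\|_\infty\|w\|_1$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Write $\Lambda=\Lambda(B)$. Test the signal equation with $v$, drop the consumption term and apply Lemma \ref{Leig}. Since $\gamma<q$,
$$\log\|v(t)\|_{L^2(\Omega)}\le C_\delta+(1+\delta)\kappa\int_0^T\|f(t')\|_{L^q(\Omega)}^\gamma\,dt'\le C_\delta+(1+\delta)\Lambda.$$
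Lemma \ref{Lmos} applies to $v$ with $g=f$ and $m=2$. Powers of $1+B$ are absorbed by $e^{\delta\Lambda}$, so maximal regularity gives
$$\|v\|_\infty\le Ce^{(1+2\delta)\Lambda},\qquad\|v\|_{X_q}\le C\big(1+(L+B)\|v\|_\infty\big)\le\Theta:=C(1+L)e^{(1+3\delta)\Lambda}.$$
By \eqref{Lp}, Lemma \ref{Lmos} also applies to $u$ with $g=\Delta v$ and $m=p$. As $\|u\|_p\le1+L$, we get
$$\|u\|_\infty\le C(1+L)\Theta^\alpha.$$

Next take $m>p\max\{\alpha,1\}$, and define $\frac2n=\frac1q+\frac1m$ and $\frac2{n^*}=\frac1q-\frac1m$. Then $\frac1n+\frac1{n^*}=\frac1q$. Since $\frac1{\alpha p}=\frac25-\frac1q$, the exponent $n^*$ is allowed in \eqref{emb}. Maximal regularity and \eqref{GN} give
$$\|u\|_{X_q}\le C\big(1+\Theta\|u\|_\infty+\Theta\|u\|_{X_q}^{1/2}\|u\|_m^{1/2}\big).$$
Using $\|u\|_m\le\|u\|_\infty^{1-p/m}\|u\|_p^{p/m}$, we conclude that
$$\|u\|_{X_q}\le C(1+L)\big(\Theta^{1+\alpha}+\Theta^{2+\alpha(1-p/m)}\big).$$
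The last exponent tends to $1+\max\{\alpha,1\}$ as $m\downarrow p\max\{\alpha,1\}$. Since $\delta$ is arbitrary, the theorem follows. \qed

\section{Proof of Theorem \ref{T2}}\label{S4}

The upper bounds come from Theorem \ref{T1}. For the lower bounds it suffices to take $L=1$. Fix a small $\delta>0$ and a point $x_*$ with $\overline\B(x_*,4\sqrt\delta)\subset\Omega$. We prescribe $v$ and define $u$ and $f$ by Lemma \ref{Lpre}. Constants may depend on $\delta$, except in terms written $O(\delta)$.

\medskip\noindent\textbf{Step 1: Growth of the signal.}
On $[0,2\delta]$, join $v^0$ to its mean $\overline{v^0}$ by Lemma \ref{Lflat}. Take $g,\varphi$ from Lemma \ref{Leig}, with $b=(1-\delta)BT^{-1/q}$. On $[2\delta,T-6\delta]$ let
$$v(t)=\overline{v^0}\,e^{(t-2\delta)(\Delta+g)}1,$$
so that $\G v=g$. Let $A$ be the mean of $v(T-6\delta)$. Positivity of the semigroup, the spectral theorem and Jensen's inequality give
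$$\int_\Omega e^{t(\Delta+g)}1\ge\|\varphi\|_{L^\infty}^{-2}\int_\Omega\varphi\,e^{t(\Delta+g)}\varphi\ge\|\varphi\|_{L^\infty}^{-2}e^{(1-\delta)\kappa b^\gamma t}.$$
Hence, for large $B$,
$$(1-O(\delta))\Lambda(B)\le\log A\le CB^\gamma.$$
The mean of $v$ is nondecreasing, so Lemma \ref{Lmos} with $m=1$ gives $v\le B^CA$. Moreover, $\partial_tv=\overline{v^0}e^{(t-2\delta)(\Delta+g)}g$ lies between $0$ and $\|g\|_{L^\infty}v$. Therefore $|\Delta v|\le\Theta:=B^CA$.

On $[T-6\delta,T-4\delta]$, join the signal to the constant $A$ by Lemma \ref{Lflat}. The bound $|\Delta v|\le\Theta$ persists.

\medskip\noindent\textbf{Step 2: The density during the growth.}
Choose $\varepsilon=A^{-3/2}/B$. On $[0,2\delta]$ we have $u\le C\varepsilon$. Interpolation between $L^1$ and $L^{3p}$ gives, for $0<\eta\le1$,
$$\int_\Omega u^p\le\eta\int_\Omega|\nabla u^{p/2}|^2+C\eta^{-3(p-1)/2}\Big(\int_\Omega u\Big)^p.$$
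Insert this in \eqref{Lp} with $\eta=1/((p+1)\Theta)$. On $[2\delta,T-4\delta]$, the function $y=\int_\Omega u^p$ then satisfies $y'+\Theta y\le C\Theta^{1+3(p-1)/2}\varepsilon^p$. Consequently
$$y\le C\varepsilon^p\Theta^{3(p-1)/2}\le B^CA^{-3/2}\longrightarrow0.$$

\medskip\noindent\textbf{Step 3: Concentration.}
Put
$$r=A^{-\beta},\qquad\nu=\frac5p+3-\frac{15}{2q}\in\Big(\frac5p,3\Big),\qquad\text{so that}\quad\varepsilon r^{-\nu}=\frac{r^{-5/p}}B=\frac{A^\alpha}B.$$
Take $h,\phi$ from Lemma \ref{Lcol}, in the variables $\hat t=(t-T)/\delta-r^2$ and $\hat x=(x-x_*)/\sqrt\delta$. On $[T-4\delta,T]$ let $v=A+\phi$. Since $|\phi|\le C\log A$, we have $v\ge A/2$. On this interval the $L^q$ norm of $\G v$ is therefore at most $Cr^{-1/\beta}/A=C$.

At $\hat t=-2$, the density has solved the heat equation for a time at least $\delta$, so $c\varepsilon\le u\le C\varepsilon$ there. As $|\LL_\phi h|\le Ch$, comparison gives $u\le C\varepsilon h$ on the whole interval. By \eqref{colint},
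$$\int_{T-4\delta}^T\int_\Omega u^p\le C\varepsilon^pr^{5-\nu p}\log(1/r)\le CB^{\gamma-p}\longrightarrow0.$$
For large $B$ we thus have $\|u^s\|_q\le1$ and, by \eqref{f}, $\|f\|_q\le(1-\delta)B+C\le B$. So $(u,v)\in\mathcal S(1,B)$.

Finally, $\|v\|_\infty\ge A$, and \eqref{collow} gives $u(T,x_*)\ge c\varepsilon r^{-\nu}=cA^\alpha/B$. By Lemma \ref{Lint}, $\|u\|_{X_q}\ge B^{-C}A^{1+\alpha}$. Let $B\to\infty$ and then $\delta\to0$. \qed

\section{Lower estimate for fixed initial data}\label{S5}

The signal will grow at a rate $k^2$, where $k$ is a large parameter. It consists of a rising background and of peaks grown alternately at two points. Each peak is allowed to spread, and its top is then flattened. The cells rest on this plateau while the next peak grows. Just before the new peak reaches them, they are moved to its top through a thin tube. Since $v$ is huge, a perturbation of polynomial size in $k$ costs almost nothing, and on a plateau it suffices to steer the cells.

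Choose $d\in(0,1]$ and coordinates $x=(x_1,x')$ such that $\overline\B(0,5d)\subset\Omega$. Let $a_j=0$ for even $j$ and $a_j=de_1$ for odd $j$. Set
\begin{gather*}
\theta=\frac dk,\qquad N=kd=k^2\theta,\qquad R=k^{-\frac2{3s+2}},\qquad M_j=e^{k^{1/4}+jN},\qquad J=\Big\lceil\frac T{2\theta}\Big\rceil,\\
t_*=\frac{(d-3R)^2}{4N},\qquad t_0=0,\qquad t_j=j\theta+t_*\quad(j\ge1).
\end{gather*}
Then $R\to0$, $R\ge k^{-2/5}$ and $\theta/5<t_*<\theta/4$. All statements in this section hold for large $k$, uniformly in $j\le J$. The letter $n_0$ denotes an absolute exponent, which may be enlarged finitely many times.

\subsection{A signal with alternating peaks}

\begin{lemma}\label{Lback}
There is $\varphi\in W^{2,q}(\Omega)$ with $\dn\varphi=0$, $e^{-N/4}\le\varphi\le1$, $k|\nabla\varphi|+|\Delta\varphi|\le C_\Omega k^2\varphi$ and
$$\|\G(e^{k^2t}\varphi)\|_{L^q(\Omega)}\le C_\Omega k^{2-3/q}.$$
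\end{lemma}

\begin{proof}
Let $\{y_i\}\subset\Omega$ be a finite $\eta$-net for the intrinsic distance of $\Omega$, and let $O=\bigcup\B(y_i,1/k)$. Solve $(k^2-\Delta)\varphi=k^21_O$ with Neumann conditions. Then $0<\varphi\le1$. Comparison with the Dirichlet problem in $\B(y_i,2/k)$ gives $\varphi\ge c_0$ on $O$, with $c_0$ absolute. Hence $|\Delta\varphi|\le k^2\varphi/c_0$.

Harnack's inequality and the gradient estimate at scale $1/k$, up to the boundary, give $|\nabla\varphi|\le C_\Omega k\varphi$, with a constant independent of the net. Choosing $\eta=d/(5C_\Omega)$, we get $\varphi\ge c_0e^{-N/5}$. Finally, $\G(e^{k^2t}\varphi)=k^21_O/\varphi$.
\end{proof}

A single peak is described, for $t\in\R$ and $z\ge0$, by
$$P(t,z)=\int_{\max\{t,k^{-2}\}}^\infty e^{9k^2(t-\sigma)}\,\sigma^{-3/2}e^{-z/(4\sigma)}\,d\sigma.$$
The function $P(t,|x|^2)$ solves the heat equation for $t>k^{-2}$. For $t<k^{-2}$, an integration by parts gives $(\partial_t-\Delta)P=e^{9k^2t-9}k^3e^{-k^2|x|^2/4}$. Bounding $P$ below by the integral over $[2k^{-2},3k^{-2}]$, we find
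\begin{equation}\label{Pcost}
0\le\G\big(P(t,|x|^2)\big)\le C_0k^2e^{-k^2|x|^2/8},
\end{equation}
with $C_0$ absolute. We also have
\begin{align}
|\partial_z^iP|&\le\max\{t,k^{-2}\}^{-i}P,\label{Pder}\\
P&\le2k\min\big\{1,\ e^{9k^2t},\ e^{k^2t-k\sqrt z}\big\},\label{Pup}\\
P&\le2k\,e^{-z/(4t_*)}&&\text{if }t\le t_*,\ z\le d^2,\label{Pfront}\\
\min\{P,-\partial_zP\}&\ge k^{-1}e^{-z/(4t)}&&\text{if }\theta/10\le t\le3\theta.\label{Plow}
\end{align}
For \eqref{Pup} and \eqref{Pfront}, use $\int_{k^{-2}}^\infty\sigma^{-3/2}d\sigma=2k$ and maximize the exponent. The third bound in \eqref{Pup} follows from $k^2\sigma+z/(4\sigma)\ge k\sqrt z$. In \eqref{Pfront}, the exponent decreases for $\sigma\ge t_*$, because $d\le6kt_*$. For \eqref{Plow}, integrate over $[t,t+k^{-2}]$ only.

We flatten the top of the peak and a thin ridge along the $x_1$-axis. Let
$$z(x)=x_1^2+|x'|^2\chi(k|x'|),\qquad Z(x)=z(x)\,\chi\Big(\frac{z(x)}{16R^2}\Big),\qquad\zeta(t,x)=|x|^2+\chi\Big(\frac{10t}\theta\Big)\big(Z(x)-|x|^2\big),$$
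and put $\widetilde P(t,x)=P(t,\zeta(t,x))$. We have $0\le\zeta\le|x|^2$, and $\zeta\ge|x|^2-4k^{-2}$ outside $\B(0,6R)$. For $t\ge\theta/5$, the function $\widetilde P$ is independent of $x$ in $\B(0,4R)$ and independent of $x'$ for $|x'|\le1/k$.

For $t\le\theta/10$ the function $\widetilde P$ satisfies \eqref{Pcost}. For $t\ge\theta/10$,
$$(\partial_t-\Delta)\widetilde P=(6+\partial_t\zeta-\Delta\zeta)\,\partial_zP+(4\zeta-|\nabla\zeta|^2)\,\partial_z^2P.$$
In $\B(0,6R)$ the two coefficients are $O(1+kR^2)$ and $O(R^2)$. Outside this ball they vanish unless $|x'|\le2/k$, where they are $O(1)$ and $O(k^{-2})$. As $kR^2\ge1$, \eqref{Pder} gives
\begin{equation}\label{Ptcost}
|\G\widetilde P|\le C_\Omega\big(k^2R^2\,1_{\{|x|\le6R\}}+k\,1_{\{|x'|\le2/k\}}\big)\qquad(t\ge\theta/10).
\end{equation}

Now introduce the cutoff
$$\varsigma(t,x)=\chi(4+4t/\theta)\,\big(1-\chi(5t/\theta-9)\big)\,\big(1-\chi(|x|/(2d))\big).$$
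It equals $1$ for $-\theta/2\le t\le2\theta$, $|x|\le2d$. It vanishes unless $-3\theta/4<t<11\theta/5$ and $|x|<4d$. For $0\le t\le t_J$ define
\begin{gather*}
E=M_0\,\chi(10t/\theta)\,e^{k^2t-3N/2}\varphi,\qquad I_0=M_0\big(1-\chi(5t/\theta-9)\big),\\
I_j(t,x)=M_j\,(\varsigma\widetilde P)(t-j\theta,x-a_j)\quad(j\ge1),\qquad W=E+\sum_{j\ge0}I_j.
\end{gather*}
We call $F$ \emph{negligible} if $|F|+|\partial_tF|+|\nabla F|+|\Delta F|=O(k^{-n})W$ for every $n$. This property survives multiplication by cutoffs with polynomially bounded derivatives.

\begin{lemma}\label{LW}
We have $W(0)=M_0$, $M_0\le W\le e^{Ck^2}$, $|\partial_tW|+|\nabla W|+|\Delta W|\le k^{n_0}W$ and
\begin{equation}\label{Wcost}
\|\G W(t)\|_{L^q(\Omega)}\le C_\Omega\big(k^{2-3/q}+k^2R^{2+3/q}\big).
\end{equation}
For $t\in[t_j,t_{j+1}]$, the function $I_j$ is independent of $x$ in $\B(a_j,4R)$ and is at least $M_j/k$ there, while $W-I_j$ is negligible in $\B(a_j,2R)$.
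\end{lemma}

\begin{proof}
For $t\le2\theta$ we have $I_0=M_0$, and for $t\ge2\theta$ we have $E\ge M_0e^{N/4}$. Before the cutoffs are applied, each summand $F$ satisfies $|\partial_tF|+|\nabla F|+|\Delta F|\le k^{n_0}F$. At most three of the $I_j$ are nonzero at any time.

We claim that $F\le Cke^{-N/4}W$ wherever its cutoff is not locally constant. This is clear for $E$ and $I_0$. For the other summands, \eqref{Pup} gives $\widetilde P(t',x)\le Cke^{k^2t'-2N}$ if $t'\le-\theta/2$, or $t'\ge2\theta$, or $|x|\ge2d$. Since $E\ge M_0e^{k^2t-7N/4}$ for $t\ge\theta/5$, the claim follows.

The terms containing derivatives of cutoffs therefore contribute $o(1)$ to $\G W$. Estimate \eqref{Wcost} now follows from Lemma \ref{Lback}, \eqref{Pcost} and \eqref{Ptcost}.

Let $t\in[t_j,t_{j+1}]$. The assertions on $I_j$ follow from the construction and \eqref{Plow}. The only other nonzero summands are $E\le M_je^{-N/4}$, $I_{j-1}\le2kM_je^{-N}$ and $I_{j+1}$. In $\B(a_j,2R)$, \eqref{Pfront} gives
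$$I_{j+1}\le2kM_j\exp\Big(N-N\frac{(d-5R/2)^2}{(d-3R)^2}\Big)\le2kM_je^{-kR}.$$
These bounds also hold before the cutoffs are applied. Since $kR\ge k^{3/5}$, all three terms are negligible.
\end{proof}

In particular, functions that are polynomially bounded together with their derivatives are negligible. Adding a negligible function to $W$ changes $\G W$ by $o(1)$, uniformly.

Let $\eta_j(x)=1-\chi(z(x-a_j)/R^2)$. It equals $1$ in $\B(a_j,R)$ and is supported in $\B(a_j,2R)$. On $[t_j,t_{j+1}]$ we use the negligible modification
$$W_j=W-\eta_j(W-I_j),$$
which is independent of $x$ in $\B(a_j,R)$. The next lemma provides an ascending path between consecutive plateaus. We state it for even $j$. The odd case follows by the reflection $x_1\mapsto d-x_1$.

\begin{lemma}\label{Ltube}
Let $j<J$ be even, and evaluate all functions at $t=t_{j+1}$. There is a negligible modification $W^\sharp$ of $W$ with the following properties.
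\begin{enumerate}
\item $W^\sharp=W_j$ in $\B(a_j,R)$, and $W^\sharp=W_{j+1}$ in $\B(a_{j+1},R)$.
\item In the tube $\Pi=\{-R/2\le x_1\le d+R/2,\ |x'|\le1/k\}$ we have $W^\sharp=V(x_1)$. Here $V$ is smooth and nondecreasing on $\R$, and constant on $(-\infty,R]$ and on $[d-R,\infty)$.
\item $|V^{(i)}|\le k^{n_0}V$ for $i\le3$, and $V(x_1)\le CW(x)$ for $0\le x_1\le d$, $|x'|\le2/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
At this time $W=E+I_j+I_{j+1}$. Let $\Xi$ be a cutoff at scale $R$, equal to $1$ within distance $R$ of the segment $[a_j,a_{j+1}]$ and to $0$ beyond distance $2R$. Put
$$W^\sharp=(1-\Xi)E+\big(1-\Xi\,\chi(3x_1/d)\big)I_j+(1-\eta_j)I_{j+1}.$$
By \eqref{Plow}, $I_{j+1}\ge M_je^{-CkR}$ on the support of $\Xi$, and $I_{j+1}\ge M_je^{N/3}$ on the part of it where $x_1\ge d/3$. As $E\le M_je^{-N/4}$ and $I_j\le2kM_j$, the first two removed terms are negligible. The third is negligible by Lemma \ref{LW}. Item 1 is clear, and $W^\sharp$ depends only on $x_1$ in $\Pi$. We extend $V$ by constants.

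We check monotonicity on three intervals. On $[-R/2,4R]$, the term $I_j$ is constant and $(1-\eta_j)I_{j+1}$ is nondecreasing. On $[4R,d-6R]$, the term containing $I_j$ has derivative at most $k^{n_0}M_j$ in absolute value, whereas \eqref{Plow} gives
$$\partial_{x_1}I_{j+1}\ge\frac{12R}kM_j\exp\Big(N-N\frac{(d-4R)^2}{(d-3R)^2}\Big)\ge k^{-2}M_je^{kR}.$$
On $[d-6R,d+R/2]$ we have $V=I_{j+1}$, which is nondecreasing.

The derivative bounds follow from \eqref{Pder} and from $V\ge W/2$ on the axis. For the last bound, note that $Z$ changes by $O(k^{-2})$ across $|x'|\le2/k$, and that $|\partial_z\log P|\le Ck$ at the times involved.
\end{proof}

\subsection{Holding and moving the cells}

Let $U(\xi)=e^{-1/(1-|\xi|^2)}$ for $|\xi|<1$, and $U=0$ otherwise. For $\mu\ge0$ put
$$H_\mu=\log(1+e^\mu U),\qquad H=H_{k^3}.$$
These functions are supported in the closed unit ball, and $0\le\partial_\mu H_\mu\le1$. Since $|D^iU|\le CU|\log U|^{2i}$, we have $\|H_\mu\|_{C^2}\le C(1+\mu)^4$.

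Let $\xi(t,\cdot)$ be diffeomorphisms of $\R^3$ with Jacobian $\JJ>0$. We say that $v$ \emph{carries} the density $\rho=\JJ U(\xi)$ if, on $\{|\xi|<1\}$,
$$\nabla v=\nabla\big(\log\JJ+H(\xi)\big)+\boldsymbol b,\qquad\text{where}\quad\partial_t\xi+(\boldsymbol b\cdot\nabla)\xi=0.$$
On that set, $\JJ(e^{-k^3}+U(\xi))$ solves the continuity equation with velocity $\boldsymbol b$. By \eqref{nelson} it is annihilated by $\LL_v$, so
\begin{equation}\label{defect}
\LL_v\rho=-e^{-k^3}(\LL_v\JJ)\,1_{\{|\xi|<1\}}.
\end{equation}
In every use below, $|\LL_v\JJ|\le e^{Ck^2}$ on $\{|\xi|<1\}$.

The basic example is $\xi=(x-a)/r(t)$, with $a\in\{a_0,a_1\}$ and $r\le d$. Write
$$\rho_{a,r}=r^{-3}U\Big(\frac{x-a}r\Big),\qquad H_{a,r}=H\Big(\frac{x-a}r\Big).$$
If a signal is independent of $x$ in $\B(a,r(t))$, then it carries $\rho_{a,r(t)}$ once we add
\begin{equation}\label{resize}
H_{a,r(t)}+\frac{\dot r}{2r}|x-a|^2\big(1-\chi(|x-a|/d)\big).
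\end{equation}
We always change $r$ smoothly and monotonically, with $\dot r=0$ at both ends and with $1/r,\dot r,\ddot r$ polynomially bounded in $k$. Then \eqref{resize} is negligible.

\begin{lemma}[Transfer]\label{Ltrans}
Fix $K\ge1$, and let $\tau=k^{-K}$ and $j<J$. Evaluate $W,W_j,W_{j+1}$ at $t_{j+1}$. On a time interval of length at most $C\tau$, there is a signal $v$ that joins $W_j+H_{a_j,R/2}$ to $W_{j+1}+H_{a_{j+1},R/2}$ and carries a density $\rho\le k^3$ from $\rho_{a_j,R/2}$ to $\rho_{a_{j+1},R/2}$. It satisfies $\dn v=0$ and
$$v\ge W/2,\qquad|\partial_tv|+|\nabla v|+|\Delta v|\le k^{n_0}W,$$
with $n_0$ independent of $K$.
\end{lemma}

\begin{proof}
Assume that $j$ is even. With $W^\sharp$ and $V$ from Lemma \ref{Ltube}, put
$$\omega=\frac1{1+\tau V'}\in(0,1],\qquad y(x_1)=\int_0^{x_1}\omega,\qquad\ell(x)=\big(1-\chi(k|x'|)\big)\log\omega(x_1).$$
Then $\omega=1$ and $\ell=0$ for $x_1\notin(R,d-R)$. Also $|\ell|\le k^3$ and $|\omega'|\le k^{n_0}V$.

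To bound $\Delta\ell$ we use Glaeser's argument \cite{Gl}. By item 3 of Lemma \ref{Ltube}, $V$ changes by at most a factor $e$ over distances $\lambda\le k^{-n_0}$. Taylor's formula and $V'\ge0$ then give
$$\lambda|V''|\le V'+2k^{n_0}\lambda^2V.$$
Taking $\lambda=k^{-2n_0}(V'/V)^{1/2}$ and enlarging $n_0$, we get $(V'')^2\le k^{n_0}VV'$. (Where $V'=0$ we also have $V''=0$.) Hence
$$|(\log\omega)'|^2=\frac{\tau^2(V'')^2}{(1+\tau V')^2}\le k^{n_0}V,\qquad|(\log\omega)''|\le|V'''|+|(\log\omega)'|^2\le2k^{n_0}V.$$
It follows that $|\nabla\ell|+|\Delta\ell|\le k^{n_0}W$.

The transfer has five stages.
\begin{enumerate}
\item During a time $\tau$, interpolate linearly from $W_j$ to $W^\sharp+\ell$, keeping the term $H_{a_j,R/2}$. Both profiles equal the same constant in $\B(a_j,R)$, so $\rho_{a_j,R/2}$ is carried.
\item During a time $\tau$, shrink the radius from $R/2$ to $1/k$ by \eqref{resize}.
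\item Move the density along the tube, as described below.
\item During a time $\tau$, expand the radius at $a_{j+1}$ from $1/k$ to $R/2$.
\item During a time $\tau$, interpolate from $W^\sharp+\ell$ to $W_{j+1}$, keeping $H_{a_{j+1},R/2}$.
\end{enumerate}

In stage 3, let $Y(t)$ go from $0$ to $y(d)$ as follows. It accelerates uniformly from rest to speed $1/\tau$ over the first distance $R/2$, keeps this speed, and decelerates uniformly to rest over the last distance $R/2$. This takes a time at most $(d+R)\tau$. Put
$$\xi=k\big(y(x_1)-Y(t),\,x'\big),\qquad v=W^\sharp+\ell+H(\xi)+\dot Yx_1\Xi,$$
with $\Xi$ as in the proof of Lemma \ref{Ltube}. Here $\JJ=k^3\omega$. The set $\{|\xi|<1\}$ lies in $\Pi$, and on it $\boldsymbol b=(V'+\dot Y)e_1$. At each time, either $\dot Y=1/\tau$, or $V'=0$ on this set. In both cases $\boldsymbol b=(\dot Y/\omega)e_1$, and so $\partial_t\xi+(\boldsymbol b\cdot\nabla)\xi=0$. Thus $v$ carries $k^3\omega U(\xi)$, which goes from $\rho_{a_j,1/k}$ to $\rho_{a_{j+1},1/k}$.

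It remains to check the bounds. In stage 3, $|\Delta[H(\xi)]|\le k^{n_0}(1+|\omega'|)$, and $\omega'\ne0$ on the support of $H(\xi)$ only where $V\le CW$. In all stages, a negative power of $\tau$ multiplies only a negligible function or a function that is polynomially bounded in $k$. Such terms are at most $W$ for large $k$, whatever the value of $K$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Fix the final value of $n_0$, and put $K=n_0q+3p+3$ and $\tau=k^{-K}$. We construct $v$ on successive time intervals, and define $u$ and $f$ by Lemma \ref{Lpre} with $\varepsilon=1$. After the first operation, $v$ is Lipschitz in time, has bounded Laplacian and satisfies $\dn v=0$. Hence $v\in\widetilde X_q$.

\medskip\noindent\textbf{Step 1: Gathering the cells.}
We need $\Phi\in C^2(\overline\Omega)$, radial in $\B(0,d)$, with $\dn\Phi=0$ and $\Delta\Phi\ge1$ outside $\B(0,d/2)$. To obtain it, take a Neumann solution $\Phi_1$ of $\Delta\Phi_1=1-\psi$, where $\psi\in C_c^\infty(\B(0,d))$ has mean $1$ over $\Omega$. Add to $\chi(|x|/d)\Phi_1$ a large multiple of a radial $C^2$ function that equals $(3d-|x|)_+^3/|x|$ for $|x|\ge d/2$. The Laplacian of the latter is $6(3d-|x|)_+/|x|$ there, so the sum has the required properties. In particular, $\Delta\Phi-1\ge-C_1U(x/d)$ in $\Omega$ for some $C_1$.

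We perform five operations, each of duration $T/20$.

First, join $v^0$ to its mean by Lemma \ref{Lflat}. Second, raise this constant to $M_0$ at a constant exponential rate. Third, add $H_0(x/d)$ linearly in time. So far $u\le C$ and $|\G v|\le Ck^{1/4}$.

Fourth, let $\mu(t)$ increase smoothly from $0$ to $k^3$, with $\dot\mu=0$ at both ends and $|\dot\mu|+|\ddot\mu|\le Ck^3$. Put
$$n=e^{-\mu}+U(x/d),\qquad v=M_0+H_\mu(x/d)+\Psi,\qquad\nabla\Psi=\dot\mu\,e^{-H_\mu(x/d)}\nabla\Phi,$$
with $\Psi=\dot\mu\Phi$ outside $\B(0,d)$. The function $\Psi$ exists because $\Phi$ is radial in that ball. The function $v-M_0$ and its derivatives are polynomially bounded, so $\G v=o(1)$. By \eqref{nelson},
$$\LL_vn=\dot\mu e^{-\mu}(\Delta\Phi-1)\ge-C_1\dot\mu e^{-\mu}n.$$
Thus $\exp(-C_1e^{-\mu})\,n$ is a supersolution, and $u\le Cn$. At the end of this operation $v=M_0+H_{0,d}$, and
\begin{equation}\label{start}
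u\le D\rho_{0,d}+Ce^{-k^3},
\end{equation}
with $D$ independent of $k$.

Fifth, shrink the radius from $d$ to $R/2$ by \eqref{resize}. We arrive at $v=W_0(0)+H_{a_0,R/2}$.

\medskip\noindent\textbf{Step 2: The cycles.}
For $j=0,\dots,J-1$, run $v=W_j(t)+H_{a_j,R/2}$ for $t\in[t_j,t_{j+1}]$, and then insert the transfer of Lemma \ref{Ltrans}. The clock $t$ of $W$ is stopped during each transfer. The whole step lasts $T/2+o(1)$.

From the fifth operation of Step 1 onwards, $v$ carries a density $\rho$ that is continuous in time. By \eqref{start}, \eqref{defect} and \eqref{kato},
\begin{equation}\label{track}
\int_\Omega(u-D\rho)_+\le e^{Ck^2-k^3}.
\end{equation}
Outside the transfers, $\int_\Omega\rho^p\le CR^{3-3p}$. During the cycles, again outside the transfers, $\G v$ obeys \eqref{Wcost} up to $o(1)$. There are at most $Ck$ transfers, and their total contribution to $\iint(|\G v|^q+\rho^p)$ is at most
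$$Ck\tau\big(k^{n_0q}+k^{3p}\big)=o(1).$$

At the end of this step, $W_J(t_J)$ equals a constant $A$ in $\B(a_J,R)$, and
$$e^{k^2T/2}\le M_J/k\le A\le e^{Ck^2}.$$

\medskip\noindent\textbf{Step 3: Concentration.}
Put $r=A^{-\beta}/\sqrt\tau$ and $\hat t=(t-T)/\tau-r^2$. The last step occupies $-3\le\hat t\le-r^2$. So that it ends at time $T$, we insert after the first operation of Step 1 a waiting interval on which $v$ is constant. Its length is $T/4+o(1)$, and it affects none of the estimates.

For $-3\le\hat t\le-2$, keep $v=W_J(t_J)+H_{a_J,R/2}$ and $\rho=\rho_{a_J,R/2}$. By \eqref{track}, all but $o(1)$ of the mass of $u$ lies in $\B(a_J,R/2)$. Since $R\to0$, at $\hat t=-2$ there is a point $x_*$ of this ball where $u\ge1$.

Take $h,\phi$ from Lemma \ref{Lcol} with $\nu=5/p$, in the variables $\hat t$ and $\hat x=(x-x_*)/\sqrt\tau$. Let
$$v=W_J(t_J)+H_{a_J,R/2}+\phi.$$
In $\B(x_*,4\sqrt\tau)$ the first term equals $A$. The gradient and the Laplacian of the second term, in the variable $\hat x$, have absolute values adding up to at most $\sqrt\tau k^{n_0}\le1$. So \eqref{collow} applies and gives
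\begin{equation}\label{peak}
u(T,x_*)\ge cr^{-5/p}=c\,\tau^{5/(2p)}A^\alpha.
\end{equation}
Since $|\phi|\le Ck^2$, the signal stays above $W(t_J)/2$. By \eqref{colint}, the $L^q$ norm of $\G v$ in this step is at most
$$Ck^{n_0}\tau^{1/q}+C(\sqrt\tau\,r)^{-1/\beta}/A\le C.$$

It remains to bound $u$ from above. On the support of $\rho$, the function $n=\rho+(2/R)^3e^{-k^3}$ is a constant multiple of $\exp(H_{a_J,R/2})$. Therefore, in the original variables,
$$\LL_v(hn)=n\big(\LL_\phi h+\nabla H_{a_J,R/2}\cdot(h\nabla\phi-\nabla h)\big)$$
there. By \eqref{colpt}, the right-hand side is at most $C\tau^{-1}|\hat t|^{-1/2}hn$ in absolute value. Hence, in all of $\Omega$,
$$\LL_v(h\rho)\ge-C\tau^{-1}|\hat t|^{-1/2}h\rho-e^{Ck^2-k^3}.$$
Multiply $h\rho$ by the bounded factor $\exp(2C(\sqrt3-|\hat t|^{1/2}))$ and apply \eqref{kato}. We find that \eqref{track} remains true in this step, with $D\rho$ replaced by $Ch\rho$. By \eqref{colint},
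$$\iint(h\rho)^p\le Ck^{3p}\tau\log(1/r)\le Ck^{3p+2}\tau=o(1).$$

\medskip\noindent\textbf{Step 4: Conclusion.}
The construction gives $\|\Delta v\|_q\le e^{Ck^2}$. By \eqref{Lp} and Lemma \ref{Lmos} with $m=1$, we get $\|u\|_\infty\le e^{Ck^2}$. The part of $u$ that exceeds the comparison functions has mass at most $e^{Ck^2-k^3}$, so it contributes $o(1)$ to $\iint u^p$. Thus
$$\|u^s\|_q\le CR^{3/q-3s}.$$
The choice of $R$ gives $R^{3/q-3s}=k^2R^{2+3/q}=k^{2/\gamma_1}$, and $2-3/q=2/\gamma>1/4$. Collecting the estimates for $\G v$ and using \eqref{f}, we obtain
\begin{equation}\label{total}
\max\{\|u^s\|_q,\|f\|_q\}\le C_\Omega T^{1/q}k^{2/\gamma}+Ck^{2/\gamma_1}.
\end{equation}

On the other hand, $\|v\|_\infty\ge A\ge e^{k^2T/2}$. Together with \eqref{peak} and Lemma \ref{Lint}, this gives, for large $k$,
$$\log\|v\|_\infty\ge\frac{k^2T}3,\qquad\log\|u\|_\infty\ge\alpha\frac{k^2T}3,\qquad\log\|u\|_{X_q}\ge(1+\alpha)\frac{k^2T}3.$$
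Choose $k$ so that the right-hand side of \eqref{total} equals $B$. Then $k^2\ge cB^{\gamma_*}$.

If $9s<4q$, then $\gamma_1>\gamma$, and the second term of \eqref{total} is of lower order. We may assume $C_\Omega\ge1$, and $\gamma<5/2$. Hence, for large $B$,
$$k^2T\ge(2C_\Omega)^{-5/2}\,T^{1-\gamma/q}B^\gamma=(2C_\Omega)^{-5/2}\,\Lambda(B)/\kappa.$$
Since $\kappa$ is bounded by an absolute constant, the last assertion follows. \qed

\appendix
\section{A concentrating solution of a linear equation}

\begin{lemma}\label{Lcol}
Let $0<\nu<3$, and write $\sigma=|t|+|x|^2$. There are smooth functions $h>0$ and $\phi$ on $(-\infty,0)\times\R^3$ with the following properties. Constants depend only on $\nu,p,q$, and $0<r\le1/2$.
\begin{enumerate}
\item If $t\le-2$ or $|x|\ge2$, then $h=1$ and $\phi=0$. Elsewhere $h\asymp\sigma^{-\nu/2}$, $|\phi|\le C(1+|\log\sigma|)$ and
\begin{equation}\label{colpt}
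|\nabla\log h|^2+|\nabla\phi|^2+|\partial_t\phi|+|\Delta\phi|\le\frac C\sigma,\qquad|\LL_\phi h|\le Ch.
\end{equation}
\item If $\nu p\ge5$, then on $O_r=(-3,-r^2)\times\B(0,2)$
\begin{equation}\label{colint}
\big\||\partial_t\phi|+|\Delta\phi|\big\|_{L^q(O_r)}\le Cr^{-1/\beta},\qquad\iint_{O_r}h^p\le Cr^{5-\nu p}\log(1/r).
\end{equation}
\item Let $\psi$ be smooth, with $|\nabla\psi|+|\Delta\psi|\le1$. If $u\ge0$ solves $\LL_{\phi+\psi}u=0$ in $(-3,-r^2]\times\B(0,4)$, then
\begin{equation}\label{collow}
u(-r^2,0)\ge c\,r^{-\nu}u(-2,0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S=3|t|+(3-\nu)|x|^2$, which is comparable to $\sigma$, and define
$$h_0=\nabla\cdot(x\sigma^{-\nu/2})=S\sigma^{-\nu/2-1},\qquad\phi_0=\log h_0-\frac\nu{4(3-\nu)}\log S.$$
Then
$$\partial_th_0=\nabla\cdot\Big(h_0\frac{\nu x}{2S}\Big),\qquad\nabla(\phi_0-\log h_0)=-\frac{\nu x}{2S},$$
so $\LL_{\phi_0}h_0=0$ by \eqref{nelson}. With $\eta=(1-\chi(|t|))(1-\chi(|x|))$, set $h=\eta h_0+1-\eta$ and $\phi=\eta\phi_0$. These functions agree with $h_0,\phi_0$ near the singular point $(0,0)$, which gives item 1. Item 2 follows by integration, since $q>5/2$.

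For item 3, the coefficients of the equation are bounded, uniformly in $r$, outside $\{t>-1/2,\ |x|<1\}$. The parabolic Harnack inequality \cite{AS}, applied along a chain of cylinders that avoids this set, gives $u\ge c\,u(-2,0)$ on the parabolic boundary of $(-1,-r^2]\times\B(0,2)$. On that boundary $h\le C$. Inside the cylinder, \eqref{colpt} gives $|\LL_{\phi+\psi}h|\le C|t|^{-1/2}h$, so $e^{2C|t|^{1/2}}h$ is a subsolution. Comparison yields $u\ge c\,u(-2,0)\,h$, and \eqref{collow} follows.
\end{proof}

\end{document}
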